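\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,tabularx,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Learning Rates without a Horizon in Stochastic Convex Optimization: Averaging, Gradient Norms, and an Iterated Logarithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

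\begin{abstract}
Unprojected stochastic gradient descent (SGD) attains the optimal $O(1/\sqrt T)$ error on smooth convex problems when its learning rate is tuned to the horizon $T$. We determine what it can attain when $T$ is unknown, allowing \textbf{any learning-rate rule} and \textbf{any output}. For rules that see only gradient norms, including all deterministic schedules, clipping, and AdaGrad-Norm, a rate $h(T)/\sqrt T$ with $h$ nondecreasing is attainable if and only if $\sum_T1/(Th(T)^2)<\infty$. Thus no averaging scheme brings these methods to $\sqrt{\log T/T}$. For general rules, the optimal rate is $\Theta(\sqrt{\log\log T/T})$. It is attained by the uniform average under a simple rule that sets the learning rate from the spread of recent iterates, with bounded variance and no bounded-iterate assumption. The matching lower bound concerns expected error at deterministic times, for which dual averaging achieves $O(1/\sqrt T)$. Hence no learning-rate rule makes SGD optimal at all horizons.
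\end{abstract}
\clearpage\tableofcontents\clearpage

\section{Introduction}
SGD updates its iterate by $x_{t+1}=x_t-\gamma_tg_t$, where $g_t$ is a stochastic gradient. Decay schedules, gradient clipping, and AdaGrad-Norm \cite{duchi,ward} are different ways of choosing the scalar $\gamma_t$. One purpose of a decaying or adaptive choice is to let the user stop at any time, without announcing the number of iterations in advance.

For smooth convex objectives, averaged SGD has optimal expected error $O(1/\sqrt T)$ if the horizon is known, or if the iterates are projected onto a bounded set \cite{njls,lan}. Ou and Wang \cite{ouwang} recently showed that something is lost when neither holds. They proved an $\Omega(\log T/\sqrt T)$ lower bound for the uniform average of AdaGrad, and of SGD with inverse-square-root steps. Their result leaves other learning rates and other outputs open, and both matter: a slightly faster decay already improves the logarithm. We therefore ask for the best rate of unprojected SGD over \emph{all} horizon-free learning-rate rules and \emph{all} outputs.

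The answer depends on what the rule observes. If it observes only gradient norms, as AdaGrad-Norm does, it does no better in the worst case than a schedule fixed in advance. The loss then exceeds $\sqrt{\log T}$, and an exact summability test describes it. The output may be any function of the observed gradients. It cannot repair the loss, because accumulated noise carries the queries away from the region that identifies the minimizer.

A rule that also uses gradient directions can do much better. We give one that loses only a factor $\sqrt{\log\log T}$ with plain uniform averaging. It lowers the learning rate when the motion of the iterates is consistent with noise, and raises it otherwise. We also prove that no rule loses less. At each time scale, noise imitates a small gradient with some probability. An accurate method has to follow these false signals, and SGD has no reliable way to undo the resulting displacement.

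\subsection{Our contributions}
Table~\ref{tab:summary} lists the results. All lower bounds allow the method to know the smoothness constant, the noise level, and a bound on the initial distance.
\begin{enumerate}[leftmargin=*]
\item \textbf{An exact test for norm-based learning rates.}
Theorem~\ref{thm:norm} shows that an expected error of order $h(T)/\sqrt T$ requires $\sum_T1/(Th(T)^2)<\infty$, for every output. The instances are four-dimensional, with bounded noise and a stationary oracle. For nondecreasing $h$, a classical schedule gives the converse.
\item \textbf{An iterated-logarithm lower bound for every rule.}
Theorem~\ref{thm:lil} shows that every rule requires $\sum_Te^{-Ch(T)^2}/T<\infty$. If $\gamma_t$ does not use the direction of the current gradient, this holds on the same four-dimensional instances. A second construction removes that restriction.
\item \textbf{An optimal horizon-free learning rate.}
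Theorem~\ref{thm:upper} gives expected error $O(LD^2/T+\sigma D\sqrt{\log\log T/T})$ for the uniform average, in every dimension. It also proves that the iterates stay bounded in mean square.
\end{enumerate}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}lll>{\raggedright\arraybackslash}X@{}}
\toprule
Result & Method & Output & Overhead $h(T)$\\
\midrule
\cite{ouwang} & AdaGrad; $\gamma_t\asymp t^{-1/2}$ & Uniform average & $\Omega(\log T)$\\
Theorem~\ref{thm:norm} & Any norm-based rule & Arbitrary & Attainable iff $\sum_T\frac1{Th(T)^2}<\infty$\\
Theorem~\ref{thm:lil} & Any rule & Arbitrary & $\Omega(\sqrt{\log\log T})$\\
Theorem~\ref{thm:upper} & Rule \eqref{eq:rule} & Uniform average & $O(\sqrt{\log\log T})$\\
\cite{nesterov,dekel} & Dual averaging (not SGD) & Uniform average & $O(1)$\\
\bottomrule
\end{tabularx}
\caption{Horizon-free rates $h(T)/\sqrt T$ for worst-case expected error on unconstrained smooth convex problems. Here $h$ is nondecreasing and constant factors are ignored.}
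\label{tab:summary}
\end{table}

\subsection{Related work}
\paragraph{Unknown horizons.}
Standard schedules lose a logarithm at the last iterate on nonsmooth problems \cite{shamirzhang,harvey}. Jain, Nagaraj, and Netrapalli \cite{jain} removed it using the horizon, and conjectured that the horizon is needed. Kornowski and Shamir \cite{kornowski} proved this and identified $\sqrt{\log T/T}$ as the optimal last-iterate rate of fixed schedules on convex Lipschitz problems. Closest to Theorem~\ref{thm:norm}, Li, Chen, and Wang \cite{lichenwang} determine which rates $h(T)/\sqrt T$ can hold uniformly in time for SGD with a deterministic schedule on smooth convex objectives. We follow their formulation through overhead profiles, and claim no priority for an exact frontier in their setting. Peng, Tang, and Jia \cite{peng} prove time-uniform lower bounds for adaptive rules under heavy tails, in a model that excludes averaging and output selection. Our lower bounds need only a guarantee in expectation at each separate time, and they allow every output. We know of no earlier version of the $\sqrt{\log\log T}$ upper or lower bound for this problem.

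\paragraph{Unbounded domains.}
With decreasing steps on an unbounded domain, mirror descent can have much larger adversarial regret than dual averaging \cite{orabonapal,fang}. Ou and Wang \cite{ouwang} exhibit a stochastic loss by using a shallow hinge whose restoring drift is smaller than the accumulated noise. That comparison is the starting point for Theorem~\ref{thm:norm}. The second part of Theorem~\ref{thm:lil} uses rare corrections to hide a gradient, a device found in \cite{ouwang} and, earlier, in \cite{carmon24}.

\paragraph{Learning rates driven by the trajectory.}
Adjusting the step according to the observed motion goes back to Kesten \cite{kesten}. Pesme, Dieuleveut, and Flammarion \cite{pesme} use distance traveled to decide when to reduce it. Carmon and Hinder \cite{carmon22} and the DoG method \cite{dog} use distance traveled to estimate the unknown distance to a minimizer. Our rule belongs to this family, but it measures motion over a recent block and moves the step in both directions. Its analysis uses earlier iterates as comparators, as in \cite{shamirzhang}.

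\paragraph{Iterated logarithms.}
Iterated-logarithm lower bounds are classical in sequential testing \cite{farrell}, and our change of measure across many time scales follows that tradition. Carmon and Hinder \cite{carmon24} prove a double-logarithmic price for an unknown initial distance, valid for all first-order methods. Here the distance bound is known, and the price is specific to the SGD update.

\section{Preliminaries and setup}
\paragraph{Problem and notation.}
We minimize a convex function $f:\R^d\to\R$ with a minimizer $x^\star$, starting from $x_1=0$. Write
\[
 f^\star=f(x^\star),\qquad \Delta_t=f(x_t)-f^\star,\qquad \bar x_T=\frac1T\sum_{t=1}^Tx_t .
\]
Norms are Euclidean. The letters $c,C$ denote positive universal constants that may change between occurrences. We fix $L,D,\sigma>0$ and put $T_\star=\lceil\sigma^2/(LD)^2\rceil$.

\paragraph{Oracle and filtration.}
The query $x_t$ is answered by $g_t=\nabla f(x_t)+\xi_t$. A method may use a random seed $U$, and $\F_t$ is generated by $U,g_1,\ldots,g_t$.
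\begin{assumption}\label{ass:f}
The gradient of $f$ is $L$-Lipschitz, and $\|x^\star\|\le D$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{ass:var}
For all $t$, $\E[\xi_t\mid\F_{t-1}]=0$ and $\E[\|\xi_t\|^2\mid\F_{t-1}]\le\sigma^2$.
\end{assumption}
An \emph{instance} is an objective and an oracle satisfying both assumptions. Two of our lower bounds hold even under the following restriction.
\begin{assumption}[Stationary bounded noise]\label{ass:bdd}
The conditional law of $g_t$ is a fixed function of $x_t$, and $\|\xi_t\|\le\sigma$ almost surely.
\end{assumption}

\paragraph{Algorithms.}
A \emph{method} runs
\begin{equation}\label{eq:sgd}
 x_{t+1}=x_t-\gamma_tg_t \tag{SGD}
\end{equation}
and, for every $T$, reports an arbitrary $\F_T$-measurable point $\hat x_T$. The real number $\gamma_t$ is produced by a measurable rule of one of three increasingly general types:
\begin{align*}
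 \text{norm-based:}\quad&\gamma_t=\Gamma_t(\|g_1\|,\ldots,\|g_t\|),\\
 \text{lagged:}\quad&\gamma_t=\Gamma_t(U,g_1,\ldots,g_{t-1},\|g_t\|),\\
 \text{unrestricted:}\quad&\gamma_t=\Gamma_t(U,g_1,\ldots,g_t).
\end{align*}
The maps $\Gamma_t$ may depend on $d,L,D,\sigma$, but not on $T$. Norm-based rules include deterministic schedules, normalized and clipped SGD, and AdaGrad-Norm multiplied by any such schedule. Lagged rules also include DoG and every rule that fixes $\gamma_t$ before seeing $g_t$.

A method has \emph{overhead} $h:\mathbb N\to[1,\infty]$ on a class of instances if
\begin{equation}\label{eq:overhead}
 \E[f(\hat x_T)-f^\star]\le\frac{\sigma D\,h(T)}{\sqrt T}
 \qquad\text{for every $T$ and every instance in the class.}
\end{equation}
This is a worst-case notion, so the hardest instance may change with $T$.

\section{Main results}
We begin with the exact limit of norm-based rules. We then prove a smaller lower bound for all rules, and finish with a rule that attains it.

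\subsection{An exact test for norm-based learning rates}
\begin{theorem}[Summability test]\label{thm:norm}
\leavevmode
\begin{enumerate}[leftmargin=1.5em]
\item Suppose that a method with a norm-based rule has overhead $h$ on the instances in $\R^4$ satisfying Assumption~\ref{ass:bdd}. Then
\begin{equation}\label{eq:test-norm}
 \sum_{T\ge T_\star}\frac1{Th(T)^2}\le C .
\end{equation}
\item Let $h\ge1$ be finite and nondecreasing, with $\Sigma=\sum_{T\ge1}1/(Th(T)^2)<\infty$. On every instance, the schedule $\gamma_t=\min\{1/(2L),D/(\sigma h(t)\sqrt t)\}$ gives, for all $T$,
\[
 \E[f(\bar x_T)-f^\star]\le C(1+\Sigma)\left(\frac{LD^2}T+\frac{\sigma Dh(T)}{\sqrt T}\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Gradients of constant norm turn the rule into a deterministic schedule. Put $S_t=\sum_{i\le t}|\gamma_i|$ and $V_t=\sum_{i\le t}\gamma_i^2$, with $\sigma=D=1$. We use pairs of objectives with slope $a\asymp h(T)/\sqrt T$ that differ only inside a cylinder. Queries before $\tau\asymp T/h(T)^2$ are too few to distinguish them, so a later query must enter the cylinder. By time $\tau$, noise has moved the iterate a distance of order $\sqrt{V_\tau}$. Transience makes a return by chance unlikely, and a return by drift needs $V_\tau\le C(1+aS_T)$. Hardy's inequality turns such constraints into \eqref{eq:test-norm}. Part~2 is the classical argument for square-summable steps. Appendix~\ref{app:norm} has the details.
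\end{proof}

\begin{remark}
An overhead of order $\sqrt{\log T\,\log\log T}$ is impossible, while $\sqrt{\log T}\,(\log\log T)^{1/2+\varepsilon}$ is attainable for every $\varepsilon>0$. The loss is not confined to a sparse sequence of horizons. Part~1 needs no monotonicity, and by Kronecker's lemma the set $\{T:h(T)\le K\sqrt{\log T}\}$ has logarithmic density zero for every $K$.
\end{remark}

\begin{remark}
The test also applies to finitely many budgets. Suppose that $h\le H$ at $N$ horizons $T_j\ge T_\star$ with $T_{j+1}\ge2T_j$. Reporting $\hat x_{T_j}$ throughout $[T_j,2T_j)$ gives overhead $\sqrt2H$ there, so \eqref{eq:test-norm} forces $H\ge c\sqrt N$. This includes cyclic schedules that decay before each budget and then warm up again.
\end{remark}

\subsection{An iterated-logarithm lower bound for every rule}
A rule that sees directions can keep its step small until it has evidence of a nonzero gradient. This defeats the preceding argument, but it cannot remove the overhead.

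\begin{theorem}[No learning-rate rule is optimal at all horizons]\label{thm:lil}
Suppose that a method satisfies one of the following conditions.
\begin{enumerate}[leftmargin=1.5em]
\item Its rule is lagged, and it has overhead $h$ on the instances in $\R^4$ satisfying Assumption~\ref{ass:bdd}.
\item Its rule is unrestricted, and it has overhead $h$ on all instances in all dimensions.
\end{enumerate}
Then $h(T)\to\infty$, and for a universal constant $C$,
\begin{equation}\label{eq:test-lil}
 \sum_{T\ge T_\star}\frac{e^{-Ch(T)^2}}T\le1 .
\end{equation}
In particular, $\max_{T_\star\le t\le T}h(t)\ge c\sqrt{\log\log(T/T_\star)}$ for every $T\ge3T_\star$.
\end{theorem}
\begin{proof}[Proof sketch]
Take $N$ well-separated horizons at which $h\le H$. In part~1, the method must be ready to visit either of two fixed disjoint cylinders before each horizon. By a change of measure, it then switches cylinders with probability at least $e^{-CH^2}$ even when $f\equiv0$. In that case each step is uniform on a sphere, and a superharmonic function bounds the expected number of switches by a constant. Hence $N\le e^{CH^2}$. In part~2, each response carries noise in a new coordinate, so every step leaves a permanent displacement. A false gradient that survives with probability $e^{-CH^2}$ forces such steps. Appendix~\ref{app:lil} treats both cases.
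\end{proof}

\begin{remark}
This is not the usual cost of a bound that holds for all times on one event. Requirement \eqref{eq:overhead} concerns each horizon separately, and dual averaging meets it with bounded $h$ \cite{nesterov,dekel}. That method shrinks old gradients toward the initial point, so an early false signal fades. In \eqref{eq:sgd}, each gradient keeps its original weight in all later queries.
\end{remark}

\begin{remark}
The two parts use different oracles because an unrestricted rule can steer with isotropic noise, by accepting only gradients that point in a desired direction. Part~2 prevents this through a high dimension and history-dependent noise of bounded variance. We do not claim it under Assumption~\ref{ass:bdd}.
\end{remark}

\subsection{An optimal horizon-free learning rate}
Divide time into blocks of lengths $m_k=\lceil\mu_k\rceil$, where
\[
 \mu_1=\max\left\{2,\frac{4L^2D^2}{\sigma^2}\right\},\qquad
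 \mu_{k+1}=\mu_k\left(1+\frac1{2\log_2(k+1)}\right).
\]
Let $t_1=1$, $t_{k+1}=t_k+m_k$, and $r_1=D$. In block $k$, use a constant step, measure the spread $w_k$ of the resulting iterates, and update $r_k$:
\begin{equation}\label{eq:rule}
\begin{gathered}
 \gamma_t=\frac{r_k}{\sigma\sqrt{m_k}}\quad(t_k\le t<t_{k+1}),\qquad
 w_k^2=\frac1{m_k}\sum_{s=t_k+1}^{t_{k+1}}\|x_s-x_{t_{k+1}}\|^2,\\
 r_{k+1}=\min\left\{D,\ \max\left\{\frac{r_k}2,\ \frac{w_k}4,\ \frac D{k+1}\right\}\right\}.
\end{gathered}
\end{equation}
Here $r_k$ bounds the root-mean-square displacement that noise alone produces in the block. The steps are positive and are chosen before the current gradient is seen. Computing $w_k$ needs only running sums of $x_s$ and $\|x_s\|^2$.

\begin{theorem}[The iterated logarithm is attained]\label{thm:upper}
Under Assumptions~\ref{ass:f} and~\ref{ass:var}, in any dimension, \eqref{eq:sgd} with rule \eqref{eq:rule} satisfies $\sup_t\E\|x_t-x^\star\|^2\le11D^2$ and, for every $T\ge1$,
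\begin{equation}\label{eq:upper}
 \E[f(\bar x_T)-f^\star]\le\frac1T\sum_{t=1}^T\E[\Delta_t]
 \le C\left(\frac{LD^2}T+\sigma D\sqrt{\frac{\log\log(T+15)}T}\right).
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
In expectation, a spread much larger than $r_k$ is paid for by a decrease in squared distance to $x^\star$. This gives $\sum_k\E[r_k^2]\le5D^2$ and hence stability. A small spread shows that the error is already of order $\sigma D/\sqrt{m_k}$, however small the step is. While the error is larger, $r_k$ therefore doubles, and it reaches its cap within about $\log_2k$ blocks. The lengths are chosen so that a doubling of time contains order $\log k\asymp\log\log T$ blocks. Appendix~\ref{app:upper} makes this precise with a potential equal to the error times $\log_2(D/r_k)$.
\end{proof}

\begin{remark}\label{rem:lip}
Smoothness can be replaced by Lipschitz continuity. If $f$ is convex and $G$-Lipschitz, run \eqref{eq:rule} with $L=0$ and with $\sigma+2G$ in place of $\sigma$. Then \eqref{eq:upper} holds with the same substitutions; see the end of Appendix~\ref{app:upper}.
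\end{remark}

Applying the three theorems to constant multiples of $h$ gives the full classification.
\begin{corollary}
Fix $L,D,\sigma>0$ and a finite nondecreasing $h\ge1$. A worst-case expected error $O(h(T)/\sqrt T)$ over all instances and dimensions is attainable by a norm-based rule if and only if $\sum_T1/(Th(T)^2)<\infty$. It is attainable by a lagged rule, or by an unrestricted rule, if and only if $h(T)=\Omega(\sqrt{\log\log T})$. Whenever it is attainable, uniform averaging suffices.
\end{corollary}

\section{Conclusion}
Without a horizon or a projection, the optimal worst-case rate of SGD is $\sqrt{\log\log T/T}$. Reaching it requires information about gradient directions: rules built from gradient norms lose more than $\sqrt{\log T}$. In both classes, no output improves the optimal rate over uniform averaging.

These results concern scalar learning rates and queries at the SGD iterates. They do not cover momentum, coordinate-wise preconditioning, or a return to a stored checkpoint. We leave open whether an adaptive rule can attain the iterated-logarithm rate at the last iterate.

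\appendix
\newpage
\section*{APPENDIX}
Appendix~\ref{app:shared} collects the hard objectives, the four-dimensional oracle, and a one-step inequality. Appendices~\ref{app:norm}, \ref{app:lil}, and~\ref{app:upper} then prove the three theorems in turn.

\section{Shared constructions and estimates}\label{app:shared}
Replacing $f$ by $f(Dx)/(\sigma D)$ and $g_t$ by $g_t/\sigma$ preserves the overhead and the type of the rule, and changes $L$ to $LD/\sigma$. In all lower-bound arguments we therefore take $\sigma=D=1$. Put $a_0=\min\{1,L\}/64$, so that $a_0\ge1/(64\sqrt{T_\star})$.

\subsection{Objectives that differ only inside a cylinder}
Write $x=(y,z)\in\R\times\R^n$. For $0<a\le a_0$, $R\in[1,\infty]$, and $\theta\in\{\pm\frac12,\pm1\}$, define
\[
 F_\theta(y,z)=a\max\left\{|y-\theta|-|\theta|,\ 2|y|-3,\ \frac{\|z\|}R-1\right\},\qquad
 f_\theta(x)=\min_u\left\{F_\theta(u)+\frac L2\|u-x\|^2\right\}.
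\]
The Moreau envelope $f_\theta$ is convex and $L$-smooth. Like $F_\theta$, it has minimum $f_\theta^\star=-a|\theta|$, attained at $(\theta,0)$, so it satisfies Assumption~\ref{ass:f}. For a sign $s\in\{-1,1\}$, call $(f_{s/2},f_s)$ a \emph{pair}, and set
\[
 K_s=\{(y,z):\tfrac14\le sy\le4,\ \|z\|\le5R\}.
\]

\begin{lemma}\label{lem:geom}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\|\nabla f_\theta\|\le2a$ and $\|\nabla_zf_\theta\|\le a/R$ everywhere.
\item $(f_{s/2}-f_{s/2}^\star)+(f_s-f_s^\star)\ge2a/5$ everywhere.
\item $\nabla f_{s/2}=\nabla f_s$ outside $K_s$.
\item If $R=\infty$, $\theta>0$, and $|y|\le1/4$, then $\nabla f_\theta(y,z)=(-a,0)$.
\item If $y=0$ and $\|z\|\ge2R$, then $\|\nabla f_\theta(y,z)\|\le a/R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The minimizer $u$ in the envelope satisfies $\nabla f_\theta(x)=L(x-u)\in\partial F_\theta(u)$. This gives (i), together with $\|u-x\|\le2a/L\le1/32$. Since $F_\theta$ is $2a$-Lipschitz, $f_\theta\ge F_\theta-2a^2/L$. Hence $f_\theta-f_\theta^\star\ge a|y-\theta|-a/32$, and the triangle inequality gives (ii).

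The first pieces of $F_{s/2}$ and $F_s$ agree when $sy\le1/2$. Both are at most $|y|$, so another piece dominates them when $|y|\ge3$ or $\|z\|\ge4R$. For $x\notin K_s$, the two functions therefore agree on the ball of radius $1/32$ about $x$. Their envelope minimizers coincide, which proves (iii). In (iv) only the first piece is active on this ball, and in (v) only the third.
\end{proof}

Suppose that $h(T)\le H<\infty$, and choose
\begin{equation}\label{eq:slope}
 a=\frac{100H}{\sqrt T},\qquad\text{assuming that }a\le a_0 .
\end{equation}
Run the method on both members of a pair, with oracles for which \eqref{eq:overhead} holds. The two expected errors sum to at most $a/50$. If the records $(U,g_1,\ldots,g_T)$ agree, then so do the outputs, and Lemma~\ref{lem:geom}(ii) applies. Thus, under every coupling,
\begin{equation}\label{eq:agree}
 \Prob(\text{the two records agree through time }T)\le\frac1{20}.
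\end{equation}

\subsection{An oracle of constant norm}
Let $d=4$, and let $b:\R^4\to\R^4$ be a measurable vector field with $\|b\|\le1/32$. At a query $x$, return $g=\omega/2$, where $\omega$ has density
\[
 1+8\langle b(x),\omega\rangle\in[3/4,5/4]
\]
with respect to the uniform probability measure on the unit sphere. That measure has covariance $I/4$, so $\E g=b(x)$. For $b=\nabla f_\theta$, Assumptions~\ref{ass:var} and~\ref{ass:bdd} hold. Let $\Prob_b$ be the law of the run, so that $\Prob_0$ describes pure noise.

The one-step $\chi^2$-divergence between the responses for $b$ and $b'$ is at most $\frac{64}3\|b(x)-b'(x)\|^2$. It dominates the Kullback--Leibler divergence, so the chain rule and Pinsker's inequality give
\begin{equation}\label{eq:tv}
 |\Prob_b(A)-\Prob_{b'}(A)|\le4\sqrt t\,\sup_x\|b(x)-b'(x)\|,\qquad A\in\F_t .
\end{equation}
Under $\Prob_0$, the one-step likelihood ratio has conditional second moment $1+16\|b(x)\|^2$. If $\|b\|\le2a$, Cauchy--Schwarz therefore gives
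\begin{equation}\label{eq:change}
 \Prob_0(A)\ge\Prob_b(A)^2e^{-64a^2t},\qquad A\in\F_t .
\end{equation}

\begin{lemma}[Accuracy forces a late visit]\label{lem:visit}
Let a method have overhead $h$ on the instances in $\R^4$ satisfying Assumption~\ref{ass:bdd}. Take $a$ as in \eqref{eq:slope}, any $R\ge1$, and an integer $0\le\tau\le T/M(H)$, where $M(H)=(32000H)^2$. Let $\mathcal V_s$ be the event that $x_t\in K_s$ for some $\tau<t\le T$. Then
\[
 \Prob_{\nabla f_s}(\mathcal V_s)\ge\frac9{10}.
\]
Moreover, $\Prob_{\nabla f_s}(B\cap\mathcal V_s)\ge3/8$ for every $B\in\F_\tau$ with $\Prob_0(B)\ge1/2$.
\end{lemma}
\begin{proof}
We have $a\sqrt\tau\le1/320$. By \eqref{eq:tv}, the runs on $f_s$ and $f_{s/2}$ can be coupled to agree through time $\tau$, except with probability $16a\sqrt\tau\le1/20$. By Lemma~\ref{lem:geom}(iii), we can keep them equal afterward until a query lies in $K_s$. Now \eqref{eq:agree} gives $1-\frac1{20}-\Prob_{\nabla f_s}(\mathcal V_s)\le\frac1{20}$. Finally, \eqref{eq:tv} gives $\Prob_{\nabla f_s}(B)\ge\frac12-\frac1{40}$, and subtracting $\frac1{10}$ proves the second claim.
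\end{proof}

\subsection{A one-step inequality}
The upper bounds use general $\sigma,D$ and the following standard estimate \cite{lan}. If $0<\gamma_t\le1/(2L)$, then for every $u$,
\begin{equation}\label{eq:step}
 2\gamma_t\bigl(f(x_{t+1})-f(u)\bigr)\le\|x_t-u\|^2-\|x_{t+1}-u\|^2
 -2\gamma_t\langle\xi_t,x_t-u\rangle+2\gamma_t^2\|\xi_t\|^2 .
\end{equation}
To check it, put $\delta=x_{t+1}-x_t$. Convexity and smoothness give
\[
 f(x_{t+1})-f(u)\le\langle g_t,x_{t+1}-u\rangle-\langle\xi_t,x_t-u\rangle+\|\xi_t\|\|\delta\|+\tfrac L2\|\delta\|^2 .
\]
The first term equals $(\|x_t-u\|^2-\|x_{t+1}-u\|^2-\|\delta\|^2)/(2\gamma_t)$. It remains to use $L/2\le1/(4\gamma_t)$ and $\|\xi_t\|\|\delta\|-\|\delta\|^2/(4\gamma_t)\le\gamma_t\|\xi_t\|^2$. With such steps, induction shows that each iterate is square integrable, which justifies the expectations below.

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}
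We first derive two constraints on the steps at a single horizon, and then sum over horizons.

\begin{proof}[Proof of part~1]
All responses of the constant-norm oracle have norm $1/2$. The rule therefore produces one deterministic sequence $(\gamma_t)$, the same under every $\Prob_b$. Define
\[
 S_t=\sum_{i\le t}|\gamma_i|,\qquad V_t=\sum_{i\le t}\gamma_i^2,\qquad W_t=1+V_t .
\]
For each $T$ with $h(T)<\infty$, put $a=100h(T)/\sqrt T$ and $\tau=\lfloor T/M(h(T))\rfloor$. Then
\begin{equation}\label{eq:term}
 \frac1{Th(T)^2}=\frac{10^4}{(aT)^2}.
\end{equation}
The horizons $T\ge T_\star$ with $a>a_0$ contribute at most $10^4a_0^{-2}\sum_{T\ge T_\star}T^{-2}\le C$ to \eqref{eq:test-norm}. From now on, consider only those with $a\le a_0$.

\medskip\noindent\emph{The iterate must be able to move.} We claim that
\begin{equation}\label{eq:move}
 aS_T\ge\frac1{16}\qquad\text{or}\qquad V_T-V_\tau\ge\frac1{64}.
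\end{equation}
Take $R=1$. Under $\Prob_0$, the coordinate $y_{\tau+1}$ is symmetric, so Lemma~\ref{lem:visit} applies to $B=\{y_{\tau+1}\le0\}$. Under $\Prob_{\nabla f_1}$, with probability at least $3/8$, we thus have $y_t-y_{\tau+1}\ge1/4$ for some $\tau<t\le T$. If $aS_T<1/16$, the drift contributes less than $1/8$ to this difference. The remaining martingale has variance at most $(V_T-V_\tau)/4$. Kolmogorov's maximal inequality gives $3/8\le16(V_T-V_\tau)$, which proves \eqref{eq:move}.

\medskip\noindent\emph{The iterate must be able to return.} We claim that, for a universal $C_1\ge1$,
\begin{equation}\label{eq:return}
 W_\tau\le C_1\bigl(1+\min\{aS_T,\,h(T)^2\}\bigr).
\end{equation}
Set $R=\sqrt{V_\tau}/4000$. The claim is immediate if $R<1$, so suppose that $R\ge1$, and define
\[
 \varphi(y,z)=\min\{1,5R/\|z\|\}.
\]
Since $z\in\R^3$, this function is superharmonic on $\R^4$: its mean over any sphere is at most its value at the center. It is $1/(5R)$-Lipschitz and equals one on $K_1$.

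A coordinate of a uniform point on the unit sphere in $\R^4$ has a log-concave density, proportional to $\sqrt{1-u^2}$. Convolution preserves log-concavity. Under $\Prob_0$, the first coordinate of $z_{\tau+1}$ is therefore log-concave, with variance $V_\tau/16$. A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation \cite[Lemma~5.5]{lovasz}. Hence
\[
 \E_0[\varphi(x_{\tau+1})]\le\frac1{10}+\Prob_0(\|z_{\tau+1}\|\le50R)
 \le\frac1{10}+\frac{400R}{\sqrt{V_\tau}}=\frac15 .
\]

Let $b=(b_y,b_z)$ be any field with $\|b\|\le2a$ and $\|b_z\|\le\beta$. By \eqref{eq:tv}, $\E_b[\varphi(x_{\tau+1})]\le\frac15+\frac1{40}\le\frac14$. In the next display, the term containing $b_y$ vanishes by the symmetry $\omega_y\mapsto-\omega_y$:
\begin{align*}
 \E_b[\varphi(x_{t+1})\mid\F_{t-1}]
 &=\int\varphi(x_t-\gamma_t\omega/2)\bigl(1+8\langle b(x_t),\omega\rangle\bigr)\,d\omega\\
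 &\le\varphi(x_t)+8\int\bigl(\varphi(x_t-\gamma_t\omega/2)-\varphi(x_t)\bigr)\langle b_z(x_t),\omega_z\rangle\,d\omega\\
 &\le\varphi(x_t)+\beta|\gamma_t|/R .
\end{align*}
Thus $\varphi(x_t)+(\beta/R)\sum_{i=t}^T|\gamma_i|$ is a nonnegative supermartingale for $\tau<t\le T$. Its maximal inequality gives
\begin{equation}\label{eq:hit}
 \Prob_b(\mathcal V_1)\le\frac14+\frac{\beta S_T}R .
\end{equation}
First take $b=\nabla f_1$ and $\beta=a/R$. Lemma~\ref{lem:visit} and \eqref{eq:hit} give $R^2\le2aS_T$. Next take $b=(\partial_yf_1,0)$ and $\beta=0$. This field is within $a/R$ of $\nabla f_1$, so \eqref{eq:tv} and \eqref{eq:hit} give $\frac9{10}\le\frac14+4a\sqrt T/R$. Hence $R\le800h(T)$, and \eqref{eq:return} follows.

\medskip\noindent\emph{Summing over horizons.} Put $q=1+1/(128C_1)$, and call $T$ \emph{regular} if $W_T<qW_\tau$. If $aS_T<1/16$, then \eqref{eq:return} gives $W_\tau\le2C_1$, and \eqref{eq:move} gives $W_T\ge qW_\tau$. A regular horizon therefore has $aS_T\ge1/16$, and so $W_T\le CaS_T$ by \eqref{eq:return}.

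Let $J_T=\sum_{t\le T}(S_t/t)^2$. Hardy's inequality gives $J_T\le4V_T$, so $4+J_T\le4W_T$. By \eqref{eq:term},
\[
 \sum_{T\text{ regular}}\frac1{Th(T)^2}
 \le C\sum_{T\ge1}\frac{(S_T/T)^2}{W_T^2}
 \le C\sum_{T\ge1}\frac{J_T-J_{T-1}}{(4+J_T)^2}\le C .
\]

For an irregular $T$, choose $i\ge1$ with $q^{i-1}\le W_\tau<q^i$. Then $W_T\ge q^i$. The first time $n_i$ at which $W$ reaches $q^i$ thus satisfies $\tau+1\le n_i\le T$. Together with \eqref{eq:return}, this shows that
\[
 n_i\le T\le M(h(T))\,n_i,\qquad i\le C(1+\log h(T)).
\]
For $j\ge1$, the irregular horizons with $2^{j-1}\le h(T)<2^j$ consequently lie in at most $Cj$ intervals $[n_i,M(2^j)n_i]$. The sum of $1/T$ over each interval is at most $Cj$. All irregular horizons together contribute at most $C\sum_jj^24^{-j}\le C$.
\end{proof}

\begin{proof}[Proof of part~2]
Since $\sigma^2\sum_t\gamma_t^2\le\Sigma D^2$, inequality \eqref{eq:step} with $u=x^\star$ gives $\E\|x_t-x^\star\|^2\le(1+2\Sigma)D^2$ for all $t$. The steps are nonincreasing. Dividing \eqref{eq:step} by $2\gamma_t$ and summing by parts yields
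\[
 \sum_{t=2}^T\E[\Delta_t]\le\frac{(1+2\Sigma)D^2}{2\gamma_T}+\sigma^2\sum_{t<T}\gamma_t
 \le(1+2\Sigma)\bigl(LD^2+\sigma Dh(T)\sqrt T\bigr)+2\sigma D\sqrt T .
\]
Add $\Delta_1\le LD^2/2$, divide by $T$, and use convexity.
\end{proof}

\section{Proof of Theorem~\ref{thm:lil}}\label{app:lil}
Fix a finite $H\ge1$ and write $M=M(H)$. Call $T_1<\cdots<T_N$ an \emph{$H$-chain} if
\[
 T_1\ge MT_\star,\qquad T_{j+1}\ge MT_j,\qquad h(T_j)\le H\quad\text{for all }j .
\]
Set $T_0=0$ and $a_j=100H/\sqrt{T_j}$, and call $(T_{j-1},T_j]$ \emph{stage $j$}. Then $a_j\le a_0$ and $a_j\sqrt{T_{j-1}}\le1/320$. In both parts we show that every $H$-chain satisfies
\begin{equation}\label{eq:chain}
 N\le e^{CH^2}.
\end{equation}
The last subsection deduces the theorem from this bound.

\subsection{Lagged rules}
\begin{proof}[Proof of \eqref{eq:chain} in part~1]
Use the constant-norm oracle and $R=1$, so that $K_1$ and $K_{-1}$ are the same sets at every horizon. Call a visit to one of them a \emph{switch} if it is the first visit to their union, or if the preceding visit was to the other set.

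We first bound the number of switches under $\Prob_0$. Since $\|g_t\|=1/2$, a lagged step is $\F_{t-1}$-measurable. Given the past, $x_{t+1}$ is therefore uniform on a sphere centered at $x_t$. The function
\[
 \psi(x)=\min\{1,\|x-(30,0,0,0)\|^{-2}\}
\]
is superharmonic on $\R^4$, so $\psi(x_t)$ is a nonnegative supermartingale. Because $29.75^2+25<911$ and $30.25^2>915$, we have $\psi\ge1/911$ on $K_1$ and $\psi\le1/915$ on $K_{-1}$. Each passage from $K_{-1}$ to $K_1$ is thus an upcrossing of $[1/915,1/911]$. By Doob's upcrossing inequality, their expected number is at most $911/4$. Switches alternate between the two sets, so the expected number of switches is at most $2(911/4)+2<460$.

Now fix $j$. Let $B_s$ be the event that, among the first $T_{j-1}$ queries, either neither set is visited or the last visit is to $K_{-s}$. The events $B_1$ and $B_{-1}$ cover the sample space, so $\Prob_0(B_s)\ge1/2$ for some sign $s$. Apply Lemma~\ref{lem:visit} with $T=T_j$ and $\tau=T_{j-1}$. On $B_s\cap\mathcal V_s$, stage $j$ contains a switch. By \eqref{eq:change},
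\[
 \Prob_0(\text{stage $j$ contains a switch})\ge(3/8)^2\exp(-64\cdot10^4H^2).
\]
These $N$ probabilities sum to at most $460$, which proves \eqref{eq:chain}.
\end{proof}

\subsection{Unrestricted rules}
\begin{proof}[Proof of \eqref{eq:chain} in part~2]
Work in dimension $N+T_N$, with orthonormal basis $v_1,\ldots,v_N,e_1,\ldots,e_{T_N}$. Let $y^{(j)}$ be the coordinate along $v_j$, and let $z$ be the projection onto the span of the $e_t$. At horizon $T_j$ we use the pair $(f_{1/2},f_1)$ with slope $a_j$, as functions of $(y^{(j)},z)$ only. Their oracles return exact gradients after time $T_j$.

\medskip\noindent\emph{The reference run.} Let $\rho_t$ be independent uniform signs, and put $n_t=\rho_te_t/2+\zeta_t$. At each time in stage $j$, until a correction has occurred in that stage, use fresh randomness to draw
\[
 \zeta_t=\begin{cases}
 -a_jv_j,&\text{with probability }1-q_j,\\
 a_j(q_j^{-1}-1)v_j,&\text{with probability }q_j\quad\text{(a correction)},
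 \end{cases}
 \qquad q_j=4a_j^2 .
\]
After a correction, set $\zeta_t=0$ for the rest of the stage. Then $n_t$ has conditional mean zero and conditional second moment at most $1/2$. The event $I_j$ that stage $j$ has no correction is independent of $U$, the signs, and the earlier stages. Its probability is at least
\[
 (1-q_j)^{T_j}\ge e^{-2q_jT_j}=\exp(-8\cdot10^4H^2)=:p .
\]
The \emph{reference run} feeds $g_t=n_t$ to the method. Since $e_t$ is a new direction,
\begin{equation}\label{eq:permanent}
 \|z_{t+1}\|^2=\|z_t\|^2+\gamma_t^2/4 .
\end{equation}

\medskip\noindent\emph{Hiding a gradient.} Let $n'_t$ be either $n_t$ or $\rho_te_t/2$, and let $\nu_t$ be independent uniform variables on $[0,1]$. The \emph{masked response} is
\[
 g_t=n'_t+\frac{\one\{\nu_t<\pi_t\}}{\pi_t}\nabla f(x_t),\qquad \pi_t=2\|\nabla f(x_t)\|^2\le1,
\]
with the last term omitted when $\pi_t=0$. Given all earlier randomness, it is unbiased and has variance at most $\frac12+\frac12$. By the tower property, it satisfies Assumption~\ref{ass:var}. Given $U$ and $(n'_t)$, the masked run equals the run fed with $(n'_t)$ with probability at least $1-\sum_t\pi_t$, where $\pi_t$ is evaluated along the latter run.

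\medskip\noindent\emph{The reference run must stay close.} Take $R=400H$, and let $G_j$ be the event that $\|z_{T_{j-1}+1}\|<2R$ in the reference run. For both members of the pair, use masked responses through time $T_j$, with $n'_t=n_t$ before stage $j$ and $n'_t=\rho_te_t/2$ during it. The run fed with $(n'_t)$ keeps $y^{(j)}=0$, where the two gradients agree, and it satisfies \eqref{eq:permanent}. Outside $G_j$, Lemma~\ref{lem:geom}(i) and (v) give
\[
 \sum_{t\le T_j}\pi_t\le8a_j^2T_{j-1}+\frac{2a_j^2T_j}{R^2}\le\frac12 .
\]
With shared randomness, the two records agree with probability at least $\Prob(G_j^c)/2$. By \eqref{eq:agree}, $\Prob(G_j)\ge9/10$.

\medskip\noindent\emph{The method must follow a persistent gradient.} Consider the auxiliary run fed with $n_t$ before stage $j$, and with $-a_jv_j+\rho_te_t/2$ throughout stage $j$. Let $A_j$ be the event that it has $|y^{(j)}_t|>1/4$ for some $t\le T_j$. Now take the pair with $R=\infty$. Use masked responses with $n'_t=n_t$ before stage $j$, and $g_t=\nabla f(x_t)+\rho_te_t/2$ during it. Outside $A_j$, Lemma~\ref{lem:geom}(iv) shows that both runs equal the auxiliary run, unless $\nu_t<\pi_t$ at some $t\le T_{j-1}$. This exception has conditional probability at most $8a_j^2T_{j-1}\le1/2$. Again \eqref{eq:agree} gives $\Prob(A_j)\ge9/10$.

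\medskip\noindent\emph{Combining the two requirements.} The event $A_j\cap G_j$ is independent of $I_j$, so $\Prob(A_j\cap G_j\cap I_j)\ge4p/5$. On this intersection, the reference run equals the auxiliary run through time $T_j$. Its steps in stage $j$ therefore satisfy $a_j\sum_t|\gamma_t|>1/4$. By Cauchy--Schwarz and \eqref{eq:permanent}, $\|z\|^2$ grows during the stage by at least
\[
 \frac1{64a_j^2T_j}=\frac1{64\cdot10^4H^2}=:\kappa<1,
\]
from a value below $4R^2$, where $R=400H$. The nondecreasing process $\min\{\|z_t\|^2,4R^2+1\}$ thus gains at least $4p\kappa/5$ in expectation in every stage. Hence $4Np\kappa/5\le4R^2+1$, which gives \eqref{eq:chain}.
\end{proof}

\subsection{From chains to the summability condition}
Build an $H$-chain greedily, always taking the smallest eligible horizon. By \eqref{eq:chain} the procedure stops. The set $\{T\ge T_\star:h(T)\le H\}$ is then covered by $[T_\star,MT_\star)$ and the intervals $[T_j,MT_j)$. It is finite for every $H$, so $h(T)\to\infty$. Moreover, for a universal $C_2$,
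\[
 \sum_{T\ge T_\star:\ h(T)\le H}\frac1T\le(N+1)(1+\log M)\le e^{C_2H^2}.
\]
Group the horizons according to $n\le h(T)<n+1$, and take $C=4C_2+1$. This gives
\[
 \sum_{T\ge T_\star}\frac{e^{-Ch(T)^2}}T\le\sum_{n\ge1}e^{C_2(n+1)^2-Cn^2}\le\sum_{n\ge1}e^{-n^2}\le1 .
\]
The final assertion of the theorem follows from $\sum_{t=T_\star}^T1/t\ge\log(T/T_\star)$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first prove stability, then establish three error estimates for a block, and finally combine them through a potential.

Let $\eta_k=r_k/(\sigma\sqrt{m_k})$ be the step in block $k$, and put $\alpha_k=\sigma/\sqrt{m_k}$. The definitions give
\[
 D/k\le r_k\le D,\qquad \eta_k\le\frac1{2L},\qquad \eta_km_k=\frac{r_k}{\alpha_k},\qquad \eta_k^2\sigma^2m_k=r_k^2 .
\]
Write $\E_k$ for conditional expectation given $\F_{t_k-1}$, with respect to which $r_k$ is measurable. Define two weighted errors and their minimum:
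\[
 \varepsilon_k=\frac1{m_k}\sum_{i=1}^{m_k}\Delta_{t_k+i},\qquad
 \tilde\varepsilon_k=\sum_{i=1}^{m_k}\frac{2(i-1)}{m_k(m_k-1)}\Delta_{t_k+i},\qquad
 p_k=\min\{\varepsilon_k,\tilde\varepsilon_k\}.
\]
Set $p_0=0$. For $t_k\le s\le t\le t_{k+1}$ and any square-integrable, $\F_{s-1}$-measurable $u$, summing \eqref{eq:step} gives
\begin{equation}\label{eq:block}
 \E\Bigl[\|x_t-u\|^2+2\eta_k\sum_{i=s+1}^t\bigl(f(x_i)-f(u)\bigr)\Bigm|\F_{s-1}\Bigr]\le\|x_s-u\|^2+2r_k^2 .
\end{equation}
In particular, taking $s=t_k$ and $t=t_{k+1}$,
\begin{equation}\label{eq:compare}
 \E_k[\varepsilon_k]\le f(u)-f^\star+\alpha_k\left(\frac{\|x_{t_k}-u\|^2}{2r_k}+r_k\right).
\end{equation}

\subsection{Stability}
Let $P_n=\sum_{k\le n}\E[\eta_km_k\varepsilon_k]$ and $Q_n=\sum_{k\le n}\E[r_k^2]$. Summing \eqref{eq:block} over blocks with $u=x^\star$ gives
\begin{equation}\label{eq:distance}
 2P_n\le D^2+2Q_n,\qquad \E\|x_t-x^\star\|^2\le D^2+2Q_n\quad(t\le t_{n+1}).
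\end{equation}
Next take $u=x_s$ and $t=t_{k+1}$ in \eqref{eq:block}, and use $f(x_s)-f(x_i)\le\Delta_s$. Averaging over $t_k<s\le t_{k+1}$ yields
\[
 \E[w_k^2]\le2\E[\eta_km_k\varepsilon_k]+2\E[r_k^2].
\]
The rule gives $r_{k+1}^2\le r_k^2/4+w_k^2/16+D^2/(k+1)^2$. Since $r_1=D$ and $\sum_kk^{-2}\le2$,
\[
 Q_n\le2D^2+\frac{Q_n}4+\frac{2P_n+2Q_n}{16}\le\frac{33}{16}D^2+\frac{Q_n}2 .
\]
Thus $Q_n\le5D^2$ for all $n$, and \eqref{eq:distance} gives
\begin{equation}\label{eq:stable}
 \E\|x_t-x^\star\|^2\le11D^2\qquad\text{for all }t .
\end{equation}

\subsection{Three estimates for a block}
\emph{A large step gives a small error.} Inequality \eqref{eq:compare} with $u=x^\star$, together with \eqref{eq:stable}, shows that
\begin{equation}\label{eq:large}
 \E[\varepsilon_k\one\{r_k>D/2\}]\le12\alpha_kD .
\end{equation}

\medskip\noindent\emph{A small spread gives a small error.} Sum \eqref{eq:step} pathwise, with $u=x^\star$, over $s\le t<t_{k+1}$, and average over $t_k<s\le t_{k+1}$. The average of $\|x_s-x^\star\|^2$ is at most $(w_k+\|x_{t_{k+1}}-x^\star\|)^2$. Hence
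\[
 \eta_k(m_k-1)\tilde\varepsilon_k\le w_k^2+2w_k\|x_{t_{k+1}}-x^\star\|+Z_k,
\]
where
\[
 Z_k=\sum_{t=t_k}^{t_{k+1}-1}\frac{t-t_k}{m_k}\bigl(2\eta_k^2\|\xi_t\|^2-2\eta_k\langle\xi_t,x_t-x^\star\rangle\bigr).
\]
The ratio $\eta_k/r_k=1/(\sigma\sqrt{m_k})$ is deterministic. Orthogonality of martingale differences and \eqref{eq:stable} therefore give $\E[|Z_k|/r_k]\le2D+2\sqrt{11}D$. Since $m_k-1\ge m_k/2$, on the event $\{w_k\le8r_k\}$ we have
\[
 \tilde\varepsilon_k\le2\alpha_k\bigl(64D+16\|x_{t_{k+1}}-x^\star\|+|Z_k|/r_k\bigr).
\]
The right side is nonnegative, so we may take its expectation without the indicator. Consequently,
\begin{equation}\label{eq:quiet}
 \E[\tilde\varepsilon_k\one\{w_k\le8r_k\}]\le C\alpha_kD .
\end{equation}

\medskip\noindent\emph{Below the cap, the error cannot grow much.} Suppose that $r_k<D$. Then $k\ge2$, and the rule gives $w_{k-1}\le4r_k$. Let $u$ be the average of the iterates of block $k-1$ under whichever of the two weightings attains $p_{k-1}$. This point is used only in the analysis. All its weights are at most $2/m_{k-1}$, so convexity gives
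\[
 f(u)-f^\star\le p_{k-1},\qquad \|x_{t_k}-u\|^2\le2w_{k-1}^2\le32r_k^2 .
\]
By \eqref{eq:compare},
\begin{equation}\label{eq:monotone}
 \E_k[\varepsilon_k]\le p_{k-1}+17\alpha_kr_k\qquad\text{on }\{r_k<D\}.
\end{equation}

\subsection{The potential argument}
Let $\ell_k=\log_2(D/r_k)\in[0,\log_2k]$. We always have $\ell_{k+1}\le\ell_k+1$. If $w_k>8r_k$ and $r_k\le D/2$, then $r_{k+1}\ge2r_k$, and so $\ell_{k+1}\le\ell_k-1$. On every path, therefore,
\[
 (\ell_{k+1}+1)p_k\le\ell_k\varepsilon_k+2\tilde\varepsilon_k\one\{w_k\le8r_k\}+2\varepsilon_k\one\{r_k>D/2\}.
\]
The factor $\ell_k$ is $\F_{t_k-1}$-measurable, vanishes when $r_k=D$, and satisfies $r_k\ell_k\le D$. Estimates \eqref{eq:large}--\eqref{eq:monotone} thus give
\begin{equation}\label{eq:potential}
 \E[(\ell_{k+1}+1)p_k]\le\E[\ell_kp_{k-1}]+C\alpha_kD .
\end{equation}
The definition of $\mu_{k+1}$ ensures that $(\mu_{k+1}-\mu_k)\ell_{k+1}\le\mu_k/2$. Multiplying \eqref{eq:potential} by $\mu_k$ and using $\mu_k\alpha_k\le\sigma\sqrt{\mu_k}$, we obtain
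\[
 \mu_{k+1}\E[\ell_{k+1}p_k]+\frac{\mu_k}2\E[p_k]\le\mu_k\E[\ell_kp_{k-1}]+C\sigma D\sqrt{\mu_k}.
\]
This telescopes from zero and bounds $\sum_{k\le n}\mu_k\E[p_k]$. By \eqref{eq:large} and \eqref{eq:monotone}, $\E[\varepsilon_k]\le\E[p_{k-1}]+29\alpha_kD$. Also $m_k\le2\mu_k$, and $\mu_k\le\frac32\mu_{k-1}$ for $k\ge2$. Hence
\begin{equation}\label{eq:total}
 \sum_{t=2}^{t_{n+1}}\E[\Delta_t]=\sum_{k\le n}m_k\E[\varepsilon_k]\le C\sigma D\sum_{k\le n}\sqrt{\mu_k}.
\end{equation}

It remains to express this bound in terms of $T$. Since $\sqrt{1+u}\ge1+2u/5$ on $[0,1/2]$, we have $\sqrt{\mu_i}\le5\log_2(i+1)(\sqrt{\mu_{i+1}}-\sqrt{\mu_i})$. Thus $\sum_{i\le k}\sqrt{\mu_i}\le(1+5\log_2k)\sqrt{\mu_k}$, and
\begin{equation}\label{eq:lengths}
 \Bigl(\sum_{k\le n}\sqrt{\mu_k}\Bigr)^2\le2\sum_{k\le n}\sqrt{\mu_k}\sum_{i\le k}\sqrt{\mu_i}\le2(1+5\log_2n)\sum_{k\le n}\mu_k .
\end{equation}
Suppose that $t_n<T\le t_{n+1}$ with $n\ge2$. Then $\sum_{k\le n}\mu_k\le3T$, and
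\[
 \log(3T)\ge\log\mu_n\ge\frac{n-1}{3\log_2n}\ge c\sqrt n .
\]
Therefore $\log n\le C\log\log(T+15)$. Combining \eqref{eq:total} and \eqref{eq:lengths} gives
\[
 \sum_{t=2}^T\E[\Delta_t]\le C\sigma D\sqrt{T\log\log(T+15)} .
\]
If instead $T\le t_2$, only the constant step $\eta_1$ has been used, and \eqref{eq:step} gives
\[
 \sum_{t=2}^T\E[\Delta_t]\le\frac{D^2}{2\eta_1}+\eta_1\sigma^2(T-1)\le LD^2+2\sigma D\sqrt T .
\]
In both cases, adding $\Delta_1\le LD^2/2$ and dividing by $T$ proves \eqref{eq:upper}.\qed

\paragraph{The Lipschitz case.}
For Remark~\ref{rem:lip}, let $\nabla f(x_t)$ denote the subgradient that is the conditional mean of $g_t$. In the derivation of \eqref{eq:step}, the term $\frac L2\|\delta\|^2$ becomes $2G\|\delta\|$. The inequality then holds for every positive step, with $\|\xi_t\|^2$ replaced by $(\|\xi_t\|+2G)^2$, whose conditional mean is at most $(\sigma+2G)^2$. The rest of the proof is unchanged, except that $\Delta_1\le GD$.

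\end{document}
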